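\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\title{Multiple Kernel Learning with Noisy Responses:\\ Sharp Sparsity Bounds and Exact Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many kernels are needed to attain the exact optimum of Multiple Kernel Learning (MKL) on $n$ data points. The classical bound is $n+1$. We show that Gaussian noise in the responses, or in the margins of a support vector machine, can reduce this number exponentially. Our results hold for convex losses with a ridge term, for arbitrary data points and without incoherence assumptions. For an analytic family of kernels with a fixed number $p$ of parameters in a compact box, such as anisotropic Gaussian kernels, with high probability some optimal combination uses only $O(\log^p n)$ kernels, provided the signal-to-noise ratio and the inverse ridge are polynomial in $n$. For Gaussian kernel ridge regression with a bounded signal, unit ridge and noise level $\sigma\le1$, the worst-case number is $\Theta(\min\{n,\log^p(n/\sigma)\})$. For arbitrary finite dictionaries, we prove that a minimal optimal set of kernels has numerical dimension proportional to its size, and we bound its size by Kolmogorov widths. It follows that on polynomial-size analytic dictionaries, the semidefinite relaxation of cardinality-constrained MKL, with no $\ell_2$ penalty on the weights, is exact with high probability once the budget exceeds a polylogarithmic threshold. All upper bounds come from one inequality, proved by dilating the optimal kernel and comparing volumes.
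\end{abstract}

\section{Introduction}

Given $n$ data points and a response vector $b\in\R^n$, many kernel methods with kernel matrix $K$ can be written in dual form as
\begin{equation}\label{eq:J}
J(K)=\max_{\alpha\in\R^n}\ b^\top\alpha-\Psi(\alpha)-\tfrac12\alpha^\top(K+\lambda I)\alpha .
\end{equation}
Here $\lambda>0$ is a ridge parameter, and $\Psi:\R^n\to[0,\infty]$ is a closed convex function with $\Psi(0)=0$ that encodes the loss. Kernel ridge regression is the case $\Psi=0$. For the Support Vector Machine (SVM) with labels $y\in\{-1,1\}^n$, we take $b=y$ and let $\Psi$ be the convex indicator of $\{\alpha:\sum_i\alpha_i=0,\ 0\le y_i\alpha_i\le C\}$.

Multiple Kernel Learning (MKL) also optimizes over the kernel. Let $\cK$ be a compact, possibly infinite, dictionary of positive semidefinite $n\times n$ matrices, normalized to have trace at most $n$. The problem is
\begin{equation}\label{eq:mkl}
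\min_{K\in\conv\cK}J(K).
\end{equation}
We write $\kappa$ for the least number of members of $\cK$ in an optimal convex combination.

The simplex constraint in \eqref{eq:mkl} is commonly said to induce sparsity, but the general guarantee is only $\kappa\le n+1$. Bertsimas, de Pr\'ospero Iglesias and Johnson \cite{BIJ} therefore impose sparsity explicitly. For $\cK=\{K_1,\dots,K_q\}$ and the SVM loss, they study
\begin{equation}\label{eq:smkl}
\min_{\beta\in\R^q_+}\ J\Big(\sum_{l=1}^q\beta_lK_l\Big)+\mu\|\beta\|_2^2
\quad\text{s.t.}\quad\|\beta\|_1=1,\quad\|\beta\|_0\le k_0,
\end{equation}
and they derive a semidefinite relaxation that certified global optimality on two of their datasets. This raises a basic question. How sparse is the solution of \eqref{eq:mkl} on its own, and for which budgets $k_0$ does the nonconvex constraint have any effect?

We answer this question when the responses are noisy:
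\begin{equation}\label{eq:noise}
b=f+\sigma\xi,\qquad\xi\sim N(0,I_n),\quad\sigma>0,
\end{equation}
where the signal $f$ and the dictionary are arbitrary and fixed. For regression, this is the standard statistical model. For the SVM, it is a smoothed model in which the required margin of each example is perturbed around $1$.

\subsection{Contribution and Structure}

Carath\'eodory's theorem gives $\kappa\le D+1$ if the dictionary lies in a $D$-dimensional subspace. If it only lies close to such a subspace, we obtain a sparse approximate solution but learn nothing about the exact one. Indeed, Gaussian kernels with bandwidths in a fixed interval are within $n^{-100}$ of a subspace of dimension $O(\log n)$, and yet we construct noiseless data on which every optimal combination uses $\Omega(n)$ of them.

Our main result, Theorem~\ref{thm:main}, is that under \eqref{eq:noise} Carath\'eodory's bound holds with high probability, up to a factor of two, with dimension replaced by numerical dimension at inverse polynomial accuracy. For analytic families with $p$ parameters in a compact box, and polynomially bounded $\|f\|/\sigma$ and $1/\lambda$, this gives $\kappa=O(\log^pn)$ however finely the parameters are sampled. We prove a matching lower bound for Gaussian kernel ridge regression. We also bound $\kappa$ for arbitrary finite dictionaries, and we derive the consequences for \eqref{eq:smkl} with $\mu=0$.

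Section~\ref{sec:lit} reviews related work. Section~\ref{sec:dil} presents the dilation inequality. Section~\ref{sec:upper} derives the sparsity bounds and the exactness of the relaxation, and Section~\ref{sec:lower} shows that the bounds are tight. The longer proofs are in the appendices.

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Throughout, $P$ is any number satisfying
\[
P\ge\max\{12,\ n,\ 1/\lambda,\ \|f\|/\sigma\}.
\]
The normalized Kolmogorov width and the numerical dimension of a dictionary are
\[
w_D(\cK)=\frac1n\ \min_{\dim\mathcal E\le D}\ \max_{K\in\cK}\ \min_{E\in\mathcal E}\|K-E\|_F,
\qquad
\dim_P(\cK)=\min\{D:w_D(\cK)\le P^{-11}\},
\]
where $\mathcal E$ ranges over linear spaces of symmetric matrices. Numerical dimension is monotone under inclusion and subadditive under unions. We have not optimized the exponent $11$.

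\section{Literature Review}\label{sec:lit}

We review the existing sparsity guarantees for MKL and the ideas on which our analysis draws.

\subsection{Sparsity in MKL}

MKL was formulated as a convex problem by Lanckriet et al.\ \cite{Lan}. Micchelli and Pontil \cite{MP} and Argyriou, Micchelli and Pontil \cite{AMP} treated continuously parameterized dictionaries. They used Carath\'eodory's theorem to bound the number of kernels linearly in $n$, and the same mechanism underlies general representer theorems \cite{Boy}. Experiments with such dictionaries select far fewer kernels than this bound allows \cite{AMP,GN}.

Bach \cite{Bach} and Koltchinskii and Yuan \cite{KY} study support recovery and sparsity oracle inequalities. These results concern targets that are well described by a few kernels, and they involve conditions that limit the dependence between kernels. Neighboring kernels on a fine grid of bandwidths are almost identical. In our analysis, this near dependence is the source of sparsity.

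\subsection{Sparsity in Other Convex Estimators}

\paragraph{Self-regularization.} The result closest in spirit is due to Polyanskiy and Wu \cite{PW}. They show that the nonparametric maximum likelihood estimator of a univariate Gaussian location mixture has $O(\log n)$ atoms for subgaussian data. Their proof counts the zeros of an analytic function of one variable, and it applies deterministically to any sample of bounded range. Theorem~\ref{thm:lower} shows that no logarithmic bound holds for all MKL datasets, even with one parameter. Our argument does not count zeros and applies to any number of parameters.

\paragraph{Degrees of freedom.} For the squared loss, Stein's identity relates the size of the selected model to the degrees of freedom of the fit. This is known for shape-restricted regression \cite{MW}, the Lasso \cite{TT} and group penalties \cite{Vai}. In MKL, the degrees of freedom include those of the kernel smoother itself, which can be of order $n$ for a single kernel. Our bounds involve only the dimension of the dictionary.

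\paragraph{Volume scaling and smoothed analysis.} Dilating a polytope by a factor $t$ multiplies the volume of the points that project onto the relative interior of a $j$-dimensional face, within a fixed distance, by $t^j$. This is the principle behind Steiner's formula \cite{Sch}, and our proof localizes it and adapts it to the nonlinear optimality conditions of MKL. Perturbing the input to remove degenerate instances follows the smoothed analysis of Spielman and Teng \cite{ST}.

\section{A Dilation Inequality}\label{sec:dil}

In this section, we record the optimality conditions of \eqref{eq:mkl} and state the inequality behind all of our upper bounds.

\subsection{The Optimality Conditions}

The following facts are standard (see \cite{AMP}).

\begin{proposition}\label{prop:kkt}
For every $b$ there are $\alpha\in\R^n$, $K\in\conv\cK$ and $\nu\in\partial\Psi(\alpha)$ such that
\begin{equation}\label{eq:kkt}
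b=(K+\lambda I)\alpha+\nu,\qquad\alpha^\top K\alpha=\max_{K'\in\cK}\alpha^\top K'\alpha .
\end{equation}
Any such $K$ solves \eqref{eq:mkl}, and $\|\alpha\|\le\|b\|/\lambda$. Moreover $\kappa\le n+1$, and $\kappa=1$ if $\alpha=0$.
\end{proposition}

\begin{proof}
Let $\alpha$ maximize the strongly concave function $b^\top\alpha-\Psi(\alpha)-\frac12\max_{K'\in\cK}\alpha^\top(K'+\lambda I)\alpha$. Its first-order condition is \eqref{eq:kkt}. These conditions make $(K,\alpha)$ a saddle point, so $K$ is optimal. Since $\nu^\top\alpha\ge\Psi(\alpha)\ge0$, we have $\lambda\|\alpha\|^2\le b^\top\alpha$. Carath\'eodory's theorem, applied to the vectors $K'\alpha$ of the maximizing kernels, gives $\kappa\le n+1$. If $\alpha=0$, every member of $\cK$ satisfies \eqref{eq:kkt}.
\end{proof}

\subsection{Dilating the Optimal Kernel}

Suppose the optimal kernel $K$ is close to a fixed matrix $Z$. We keep $\alpha$ and $\nu$, replace $K$ by $K+\tau(K-Z)$, and read off a new response $b'$ from \eqref{eq:kkt}. Convexity makes this map injective. If $K$ is a combination of $s$ kernels, the map stretches $s-1$ directions by $1+\tau$. It nevertheless moves $b$ very little, so it hardly changes the Gaussian density. Since the image has probability at most one, large values of $s$ must be unlikely. The next theorem makes this precise, and its proof is in Appendix~\ref{app:dil}.

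\begin{theorem}\label{thm:dil}
Assume \eqref{eq:noise}. Suppose $\conv\cK\subseteq\bigcup_{i=1}^N(Z_i+\cM)$, where the $Z_i$ are symmetric matrices and $\cM$ is a compact set of symmetric matrices. Let $\tau>0$ satisfy $\tau\|M\|_\op\le\lambda/2$ for all $M\in\cM$. Put $R=\|b\|/(\lambda\sigma)$ and
\[
\Gamma=\max_{M\in\cM}\Big\{\frac{2\tau}{\lambda}\|M\|_*+\tau R\|M\xi\|+\frac{\tau^2R^2}{2}\|M\|_\op^2\Big\}.
\]
Then
\[
\mathbb E\big[(1+\tau)^{\kappa-1}e^{-\Gamma}\big]\le N+1 .
\]
\end{theorem}

Neither $\Gamma$ nor $N$ depends on the loss, and the cardinality of the dictionary does not appear.

\section{Sparsity Bounds and Exact Convex Relaxations}\label{sec:upper}

We now apply Theorem~\ref{thm:dil} with two different coverings. The proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:analytic} and Theorem~\ref{thm:width} are in Appendix~\ref{app:upper}.

\subsection{A Numerical Carath\'eodory Theorem}

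Call a finite set $\cS\subseteq\cK$ \emph{irreducible} if every proper subset of $\cS$ gives a strictly larger optimal value in \eqref{eq:mkl} than $\cS$ does. In particular, the support of an optimal combination is irreducible if no kernel can be dropped from it.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:noise}. Each of the following statements holds with probability at least $1-P^{-4}$.
\begin{enumerate}
\item[(a)] We have $\kappa\le2\dim_P(\cK)+1$.
\item[(b)] If $|\cK|\le P$, then every irreducible set $\cS\subseteq\cK$ satisfies $|\cS|\le3\dim_P(\cS)+2$.
\end{enumerate}
\end{theorem}

Part (b) assumes nothing about the geometry of the dictionary. It says that the kernels which MKL needs have numerical dimension at least about a third of their number.

\subsection{Analytic Kernel Families}

Fix a compact box $\Theta\subset\R^p$ and an open set $\mathcal U\subseteq\mathbb C^p$ containing it. We call a dictionary $\{K_\theta:\theta\in\Theta\}$ an \emph{analytic family} if each entry of $K_\theta$ extends to a holomorphic function on $\mathcal U$ of modulus at most $P$.

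The main examples are the Gaussian and Laplacian kernels with $p$ bandwidths. Their entries have the form $\exp(-\sum_{a=1}^p\theta_ad_a)$ with $d_a\ge0$. They are bounded by $1$ whenever every $\theta_a$ has positive real part. These kernels therefore form an analytic family on any box $\Theta\subset(0,\infty)^p$, with the same $\mathcal U$ for all datasets and all feature dimensions.

\begin{corollary}\label{cor:analytic}
Assume \eqref{eq:noise}, and let $\cK$ be contained in a union of $G$ analytic families. Then $\dim_P(\cK)\le C_0G\log^pP$, where $C_0$ depends only on $p$, $\Theta$ and $\mathcal U$. Hence, with probability at least $1-P^{-4}$,
\[
\kappa\le2C_0G\log^pP+1 .
\]
\end{corollary}

A common dictionary contains a grid of Gaussian bandwidths for each of many features, so that $G$ is large. Theorem~\ref{thm:main}(b) remains informative here. If $|\cK|\le P$ and the bandwidths lie in a fixed interval, then with high probability an irreducible solution that uses $g$ features contains $O(g\log P)$ kernels.

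\subsection{Arbitrary Dictionaries}

When the widths decay slowly, a coarser covering gives a better bound.

\begin{theorem}\label{thm:width}
Assume \eqref{eq:noise}, let $|\cK|=q$, and put $A=n(\|f\|+2\sigma\sqrt n)/(\lambda\sigma)$. There is an absolute constant $C_1$ such that, with probability at least $1-2/P-e^{-n/2}$,
\[
\kappa\le C_1\log(qP)\,\min_{D\ge0}\big\{1+D+A\,w_D(\cK)\big\}.
\]
\end{theorem}

Suppose that $\lambda$ is proportional to $n$ and $\|f\|=O(\sigma\sqrt n)$, so that $A=O(\sqrt n)$. Taking $D=0$ gives $\kappa=O(\sqrt n\log(qn))$ for every dictionary. If $w_D=O(D^{-\gamma})$, the bound improves to $O(n^{1/(2+2\gamma)}\log(qn))$.

\subsection{Exactness of the Semidefinite Relaxation}

The relaxation of \cite{BIJ} represents $J$ exactly by a semidefinite constraint. It replaces the cardinality constraint by $z\in[0,1]^q$, $\sum_lz_l\le k_0$ and $\beta_l^2\le z_l\omega_l$, and it replaces the penalty by $\mu\sum_l\omega_l$.

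\begin{corollary}\label{cor:exact}
Assume \eqref{eq:noise}, $\mu=0$ and $|\cK|=q\le P$. Put $k^\star=3\dim_P(\cK)+2$. With probability at least $1-P^{-4}$, the following holds for all $k_0\ge k^\star$: the relaxation has the same value as \eqref{eq:smkl}, and a global optimum of \eqref{eq:smkl} is found by exactly solving at most $q+1$ convex problems of the form \eqref{eq:mkl}.
\end{corollary}

\begin{proof}
The choice $z=\omega=\beta$ is feasible, so for $\mu=0$ the relaxation has the value of \eqref{eq:mkl}. Go through the kernels once, and delete each one whose removal leaves the optimal value unchanged. The remaining set is irreducible. By Theorem~\ref{thm:main}(b), it has at most $k^\star$ members.
\end{proof}

For $k_0<k^\star$ there are at most $q^{k^\star}$ supports to enumerate. Thus, for a fixed number of analytic families, problem \eqref{eq:smkl} with $\mu=0$ reduces with high probability to $q^{O(\log^pP)}$ convex problems, whatever the budget.

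\section{Lower Bounds}\label{sec:lower}

We address two questions. Both answers use kernel ridge regression, and the proofs are in Appendix~\ref{app:lower}.
\begin{enumerate}
\item[\textbf{Q1}] \emph{Gaussian kernels.} Is noise necessary, and is $\log^p$ the right order?
\item[\textbf{Q2}] \emph{General dictionaries.} Is the term $A\,w_D$ in Theorem~\ref{thm:width} necessary?
\end{enumerate}

\subsection{Gaussian Kernels (Q1)}

\begin{theorem}\label{thm:lower}
Fix $p\ge1$, let $\Psi=0$ and $\lambda=1$, and consider the kernels $\exp(-\sum_{a=1}^p\theta_a(x_a-x_a')^2)$ with $\theta\in[1,2]^p$. There is $c_p>0$ with the following property. For all large $n$ and all $\sigma\in[0,1]$, there are $n$ points in $\R^p$ and a signal with $\|f\|_\infty\le3$ such that, with probability at least $1-2/n$,
\[
\kappa\ge c_p\min\{n,\ \log^p(n/\sigma)\}.
\]
For $\sigma=0$, the minimum is understood to be $n$.
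\end{theorem}

\subsection{General Dictionaries (Q2)}

\begin{proposition}\label{prop:lower}
Let $n$ be large, $0<\varepsilon\le1$ and $1\le q<\frac{\varepsilon}{16}\sqrt{n/\log n}$. There is an instance with $\Psi=0$, $A=6\sqrt n$, $|\cK|=q$ and $w_1(\cK)\le\varepsilon$ for which $\kappa=q$ with probability at least $1-1/n$.
\end{proposition}

\subsection{Summary of Findings}

Regarding \textbf{Q1}, Proposition~\ref{prop:kkt} and Corollary~\ref{cor:analytic} give $\kappa=O(\min\{n,\log^p(n/\sigma)\})$ with high probability in the setting of Theorem~\ref{thm:lower}. The worst case is therefore determined up to a constant factor at every noise level $\sigma\le1$. Regarding \textbf{Q2}, the term $A\,w_D$ cannot in general be reduced by more than a logarithmic factor.

\section{Conclusion}

With noisy responses and a ridge term, the number of kernels needed for the exact optimum of MKL is controlled by the numerical dimension of the dictionary. For Gaussian and Laplacian kernels with a fixed number of bandwidths in a bounded range, it is polylogarithmic in $P$. Above that level, a cardinality constraint does not change the optimal value and the convex relaxation is exact.

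The results have three limits. They do not cover the SVM with unperturbed labels, for which the randomness would have to come from the features or from label flips. They do not cover a positive penalty $\mu$ in \eqref{eq:smkl}, which rewards spreading weight over similar kernels. Finally, the constants are too large to account for the budgets $k_0\le5$ used in the experiments of \cite{BIJ}.

\appendix

\section{Deferred Proofs from Section~\ref{sec:dil}}\label{app:dil}

\begin{proof}[Proof of Theorem~\ref{thm:dil}]
We first treat regular instances, under the weaker assumption $\tau\|M\|_\op\le0.6\lambda$, and then pass to a limit. Note that $\kappa$ is measurable, because each set $\{b:\kappa\le k\}$ is closed.

\emph{Step 1: regular instances.} Suppose that $\cK=\{K_1,\dots,K_q\}$ and that $\Psi(\alpha)=\max_k(g_k^\top\alpha+c_k)$ is a finite maximum. For a nonempty set $\mathcal I$ of affine pieces, let $\mathcal A_{\mathcal I}$ be the affine space on which these pieces agree, and let $\cL_{\mathcal I}$ be its direction space. We ignore those $\mathcal I$ for which $\mathcal A_{\mathcal I}$ is empty. The affine space $\aff\{g_k:k\in\mathcal I\}$ is parallel to $\cL_{\mathcal I}^\perp$. For a nonempty $\cS\subseteq\{1,\dots,q\}$, put
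\[
\mathcal V_{\mathcal I,\cS}=\{\alpha\in\mathcal A_{\mathcal I}\setminus\{0\}:\ \alpha^\top K_l\alpha\text{ is the same for all }l\in\cS\}.
\]
Call the instance \emph{regular} if, for all $\mathcal I$, $\cS$ and $\alpha\in\mathcal V_{\mathcal I,\cS}$, the projections of the vectors $K_l\alpha$, $l\in\cS$, onto $\cL_{\mathcal I}$ are affinely independent. In that case $\mathcal V_{\mathcal I,\cS}$ is empty or a manifold of dimension $\dim\cL_{\mathcal I}-|\cS|+1$, with tangent space
\[
\cT=\cL_{\mathcal I}\cap\{(K_l-K_{l'})\alpha:\ l,l'\in\cS\}^\perp .
\]

Almost every dictionary is regular. To see this, fix $l_0\in\cS$. The map
\[
(\alpha,K_1,\dots,K_q)\mapsto\big(\alpha^\top(K_l-K_{l_0})\alpha\big)_{l\in\cS\setminus\{l_0\}}
\]
is a submersion for $\alpha\in\mathcal A_{\mathcal I}\setminus\{0\}$, as we see by varying $K_l$ in the direction $\alpha\alpha^\top$. By the parametric transversality theorem \cite{GP}, for almost every $(K_1,\dots,K_q)$ zero is a regular value of this map as a function of $\alpha$ alone. This is the required independence, and there are finitely many pairs $(\mathcal I,\cS)$.

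\emph{Step 2: the dilation map.} Fix a regular instance and write $K(\beta)=\sum_l\beta_lK_l$. Consider the triples $(\alpha,\beta,\nu)$ in which $\alpha\ne0$, $\nu\in\partial\Psi(\alpha)$, and $\beta$ is a probability vector supported on the indices that maximize $\alpha^\top K_l\alpha$. Assign each triple to the first $i$ for which $M:=K(\beta)-Z_i\in\cM$. Define
\[
H=K(\beta)+\lambda I,\qquad H'=H+\tau M,\qquad b=H\alpha+\nu,\qquad b'=H'\alpha+\nu .
\]
Then $H'\succeq0.4\lambda I$. By Proposition~\ref{prop:kkt}, every response with $\kappa>1$ arises as $b$ from some triple. Every triple satisfies $\kappa(b)\le\|\beta\|_0$ and $\|\alpha\|\le\|b\|/\lambda$.

\emph{Step 3: injectivity.} Suppose two triples assigned to the same $i$ have the same $b'$. Index their data by $1$ and $2$. Since $H_1'-H_2'=(1+\tau)(K(\beta_1)-K(\beta_2))$, the support condition on $\beta$ gives
\[
\alpha_1^\top H_1'\alpha_1\ge\alpha_1^\top H_2'\alpha_1,\qquad
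\alpha_2^\top H_2'\alpha_2\ge\alpha_2^\top H_1'\alpha_2 .
\]
Hence $b'$ is a subgradient, at both $\alpha_1$ and $\alpha_2$, of the strongly convex function
\[
\Psi(\alpha)+\tfrac12\max\{\alpha^\top H_1'\alpha,\ \alpha^\top H_2'\alpha\}.
\]
Therefore $\alpha_1=\alpha_2=:\alpha$. Let $\mathcal I$ be the set of pieces of $\Psi$ active at $\alpha$. Then
\[
(1+\tau)\big(K(\beta_1)-K(\beta_2)\big)\alpha=\nu_2-\nu_1\in\cL_{\mathcal I}^\perp .
\]
Regularity, applied to the set of all maximizing indices, gives $\beta_1=\beta_2$, and then $\nu_1=\nu_2$.

\emph{Step 4: Jacobians.} Partition the triples further by the active set $\mathcal I$ and the support $\cS$ of $\beta$. Each part is a Borel subset of the manifold
\[
\mathcal V_{\mathcal I,\cS}\times\Big\{\beta\in\R^{\cS}:\sum_l\beta_l=1\Big\}\times\aff\{g_k:k\in\mathcal I\},
\]
which has dimension $n$. On this manifold,
\[
db=H\,d\alpha+\sum_{l\in\cS}d\beta_l\,K_l\alpha+d\nu,\qquad
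db'=H'\,d\alpha+(1+\tau)\sum_{l\in\cS}d\beta_l\,K_l\alpha+d\nu .
\]
Here $d\alpha\in\cT$, while the terms in $d\beta$ and $d\nu$ lie in $\cT^\perp$. Both differentials are therefore block triangular. Writing $H_\cT$ for the compression of $H$ to $\cT$, their Jacobians satisfy
\[
\mathrm{Jac}(b')=(1+\tau)^{|\cS|-1}\,\frac{\det H'_\cT}{\det H_\cT}\,\mathrm{Jac}(b).
\]
The matrix $\tau H_\cT^{-1/2}M_\cT H_\cT^{-1/2}$ has operator norm at most $0.6$ and nuclear norm at most $\tau\|M\|_*/\lambda$. Since $\log(1+t)\ge-2|t|$ for $|t|\le0.6$, the ratio of determinants is at least $\exp(-2\tau\|M\|_*/\lambda)$.

Let $\varphi$ be the density of $N(f,\sigma^2I)$ and let $\xi=(b-f)/\sigma$. Since $b'-b=\tau M\alpha$ and $\|\alpha\|\le\sigma R$,
\[
\frac{\varphi(b')}{\varphi(b)}
=\exp\Big(-\frac{\tau\,\xi^\top M\alpha}{\sigma}-\frac{\tau^2\|M\alpha\|^2}{2\sigma^2}\Big)
\ge\exp\Big(-\tau R\|M\xi\|-\frac{\tau^2R^2}{2}\|M\|_\op^2\Big).
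\]
Combining these estimates gives
\[
\varphi(b')\,\mathrm{Jac}(b')\ \ge\ (1+\tau)^{\kappa(b)-1}e^{-\Gamma(b)}\,\varphi(b)\,\mathrm{Jac}(b).
\]
Integrate over all parts and apply the area formula. By Step~3, the parts with a given $i$ contribute at most $\int\varphi=1$ to the left side. By Step~2, the right side is at least $\mathbb E[(1+\tau)^{\kappa-1}e^{-\Gamma};\ \kappa>1]$. The event $\kappa=1$ contributes at most $1$, because $\Gamma\ge0$. This proves the theorem for regular instances.

\emph{Step 5: general instances.} Choose finite maxima of affine functions $\Psi_m$ with $0\le\Psi_m\uparrow\Psi$. By Step~1, we can choose finite positive definite dictionaries $\cK_m$, regular for $\Psi_m$, within Hausdorff distance $1/m$ of $\cK$. Steps 1--4 did not use the trace normalization. For large $m$, they apply to $(\Psi_m,\cK_m)$ with $\cM$ replaced by its closed $1/m$-neighborhood. The resulting $\Gamma_m$ converges to $\Gamma$ pointwise.

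Fix $b$, and let $J_m$ be \eqref{eq:J} with $\Psi_m$ in place of $\Psi$. All maximizers lie in the ball of radius $\|b\|/\lambda$. Compactness and monotonicity give $J_m\to J$ pointwise. These functions are uniformly Lipschitz in $K$, so the convergence is uniform on bounded sets of positive semidefinite matrices. If infinitely many of the approximating instances have an optimal combination of $k$ kernels, a subsequence of these combinations thus converges to an optimal combination of at most $k$ members of $\cK$. Hence $\kappa\le\liminf_m\kappa_m$, and Fatou's lemma completes the proof.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app:upper}

We use two standard facts. A ball of radius $n$ in a $D$-dimensional Euclidean space has a $\delta$-net of size at most $(3n/\delta)^D$ for $\delta\le n$. For any matrix $B$, Gaussian concentration gives $\mathbb P(\|B\xi\|>\|B\|_F+t\|B\|_\op)\le e^{-t^2/2}$.

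\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=\dim_P(\cK)$, and let $\mathcal E$ attain $w_D(\cK)$. Every $K\in\conv\cK$ has $\|K\|_F\le n$ and is within $nP^{-11}$ of $\mathcal E$. Let the $Z_i$ be an $nP^{-11}$-net of the ball of radius $n$ in $\mathcal E$. We may then take
\[
N\le P^{12D},\qquad\cM=\{M:\|M\|_F\le2P^{-10}\},\qquad\tau=P^6,
\]
for which $\tau\|M\|_F\le1/(6P^3)\le\lambda/2$.

The event $\mathcal G=\{\|\xi\|\le2P\}$ fails with probability at most $e^{-P^2/2}$. On $\mathcal G$ we have $R\le3P^2$, and so
\[
\Gamma\le\frac{2P\sqrt n}{6P^3}+\frac{3P^2\cdot2P}{6P^3}+\frac1{8P^2}\le2 .
\]
Theorem~\ref{thm:dil} and Markov's inequality give, for every integer $j\ge0$,
\begin{equation}\label{eq:tail}
\mathbb P(\kappa>j,\ \mathcal G)\le e^2(P^{12D}+1)P^{-6j}\le15P^{12D-6j}.
\end{equation}
Taking $j=2D+1$ proves (a), because $15P^{-6}+e^{-P^2/2}\le P^{-4}$.

For (b), fix a set $\cS$ of size $s\ge3\dim_P(\cS)+3$. If $\cS$ is irreducible, then the problem with dictionary $\cS$ has $\kappa=s$. By \eqref{eq:tail} for that dictionary, this happens together with $\mathcal G$ with probability at most $15P^{4s-12-6(s-1)}=15P^{-2s-6}$. There are at most $P^s$ sets of size $s$, and $\mathcal G$ does not depend on $\cS$. The total failure probability is thus at most $e^{-P^2/2}+15\sum_{s\ge3}P^{-s-6}\le P^{-4}$.
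\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
Cover $\Theta$ by finitely many closed polydiscs with centers in $\Theta$ whose threefold enlargements lie in $\mathcal U$. On each polydisc, truncate the Taylor series of $K_\theta$ to degree less than $r$ in each variable. By Cauchy's estimates, the error in each entry is at most $Pp(3/2)^p3^{-r}$. This is at most $P^{-11}$ for some $r=O(\log P)$, and the Frobenius error is then at most $nP^{-11}$. The truncated series lies in the span of its $r^p$ coefficient matrices, which are real and symmetric. Summing over the polydiscs and the $G$ families bounds $\dim_P(\cK)$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $D$ attain the minimum, let $\varepsilon=w_D(\cK)$, and put $\Lambda=\log(qP)$. We may assume $A\varepsilon\le n$, since $\kappa\le n+1$. Write $K_l=E_l+B_l$, where $E_l$ is the projection of $K_l$ onto an optimal subspace $\mathcal E$ and $\|B_l\|_F\le\varepsilon n$. Put $r=\lfloor16A\varepsilon\rfloor+1$.

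We use Maurey's sampling argument \cite{Pis}. The average of $r$ independent samples $B_l$, with $l$ drawn from $\beta$, has mean squared Frobenius distance at most $\varepsilon^2n^2/r$ from $\sum_l\beta_lB_l$. So one of at most $q^r$ such averages is within $\varepsilon n/\sqrt r$ of it. Let the $Z_i$ be all sums of such an average and a point of a $P^{-3}$-net of the ball of radius $n$ in $\mathcal E$. Then $N\le q^r(3P^4)^D$. We may take $\cM$ to consist of the sums $M_1+M_2$ with
\[
M_1\in\conv\{B_l\}-\conv\{B_l\},\qquad\|M_1\|_F\le\varepsilon n/\sqrt r,\qquad\|M_2\|_F\le P^{-3}.
\]
Since $A\ge2n^{3/2}/\lambda$ and $A\varepsilon\le n$, we have $\varepsilon n/\sqrt r\le n^{3/2}/(4A)\le\lambda/8$. Thus $\tau=1$ is admissible.

With probability at least $1-e^{-n/2}-1/P$, we have $\|\xi\|\le2\sqrt n$ and $\max_l\|B_l\xi\|\le\varepsilon n(1+\sqrt{2\Lambda})$. On this event $R\le A/n\le3P^2$, and the three terms in $\Gamma$ are at most
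\[
A\varepsilon+1,\qquad2A\varepsilon(1+\sqrt{2\Lambda})+6,\qquad A^2\varepsilon^2/r+1\le A\varepsilon+1 .
\]
By Theorem~\ref{thm:dil} and Markov's inequality, $2^{\kappa-1}\le P(N+1)e^{\Gamma}$ with probability at least $1-1/P$. Taking logarithms gives $\kappa=O((1+D+A\varepsilon)\Lambda)$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:lower}}\label{app:lower}

For $\Psi=0$ we have $2J(K)=b^\top(K+\lambda I)^{-1}b$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct data that force an optimal combination to match many moments of the uniform distribution on $[1,2]^p$. Implied constants depend only on $p$. Let $C_2$ be a large constant, and then let $c>0$ be a small constant. Put
\[
r=\big\lfloor c\min\{n^{1/p},\log(n/\sigma)\}\big\rfloor,\qquad
g=\Big\lfloor\frac{n}{2(2r+1)^p}\Big\rfloor,\qquad\eta=e^{-C_2r}.
\]
For large $n$ we have $r,g\ge1$. For a probability measure $\beta$ on $[1,2]^p$ and $k\in\{0,\dots,2r\}^p$, write $m_k=\int e^{-k^\top\theta}\,d\beta(\theta)$. Let $m_k^\star$ be the value for the uniform measure. For $k\ne0$, all of these numbers lie in $(0,1/e]$.

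\emph{The data.} For each $k\ne0$, take two sites that differ by the vector $(\sqrt{k_1},\dots,\sqrt{k_p})$, and place $g$ data points at each site. Place different pairs of sites, and any remaining points, far from one another. Suppose for the moment that the kernel entries between these groups are zero. The combined kernel is then block diagonal. Block $k$ has eigenvalues $g(1\pm m_k)$ on the unit vectors $e_{k,\pm}=(\mathbf1,\pm\mathbf1)/\sqrt{2g}$ and vanishes on their orthogonal complement. Put $h=1+1/g$ and
\[
f=\sqrt g\sum_{k\ne0}\big((h+m_k^\star)e_{k,+}+(h-m_k^\star)e_{k,-}\big).
\]
Then $\|f\|_\infty\le\sqrt2h<3$.

\emph{The objective.} Let $z_{k,\pm}=b^\top e_{k,\pm}/\sqrt g$. With probability at least $1-2/n$, we have $\|b\|\le5\sqrt n$ and, for all $k$ and both signs,
\[
|z_{k,\pm}-(h\pm m_k^\star)|\le2\sigma\sqrt{\frac{\log n}{g}}\le4(2r+1)^{p/2}\Big(\frac\sigma n\Big)^{1/3}\le\eta .
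\]
The last step uses $\sigma/n\le e^{-r/c}$ and the choice of $c$. We work on this event. Up to a term independent of $\beta$, the value $2J$ equals
\[
\sum_{k\ne0}\Big(\frac{z_{k,+}^2}{h+m_k}+\frac{z_{k,-}^2}{h-m_k}\Big)
=\sum_{k\ne0}\frac{(z_{k,+}+z_{k,-})^2}{2h}\Big(1+\frac{(m_k-\hat m_k)^2}{h^2-m_k^2}\Big),
\]
where $\hat m_k=h(z_{k,+}-z_{k,-})/(z_{k,+}+z_{k,-})=m_k^\star+O(\eta)$. The coefficient of each $(m_k-\hat m_k)^2$ lies between two positive absolute constants.

Now fix the separation between the groups so large that the neglected entries change $J$ by at most $\eta^2$, uniformly over $\beta$ and over $\|b\|\le5\sqrt n$. An optimal $\beta$ does at least as well as the uniform measure. It therefore satisfies
\[
\max_k|m_k-m_k^\star|=O\big((2r+1)^{p/2}\eta\big).
\]

\emph{Counting atoms.} The matrix $(m_{k+k'})$, indexed by $k,k'\in\{0,\dots,r\}^p$, has rank at most the number of atoms of $\beta$. For the uniform measure, it is the $p$-th tensor power of the matrix of the quadratic form
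\[
v\mapsto\int_1^2\Big(\sum_{j=0}^rv_je^{-j\theta}\Big)^2d\theta\ \ge\ \int_{e^{-2}}^{e^{-1}}\Big(\sum_{j=0}^rv_ju^j\Big)^2du\ \ge\ e^{-O(r)}\|v\|^2 .
\]
The last inequality holds because the orthonormal Legendre polynomials of degree at most $r$ on a fixed interval have coefficients of size $e^{O(r)}$. The moment matrix of an optimal $\beta$ differs from the uniform one by $O((r+1)^p(2r+1)^{p/2}\eta)$ in operator norm. For large $C_2$ it is therefore nonsingular. Hence $\kappa\ge(r+1)^p\ge c^p\min\{n,\log^p(n/\sigma)\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $v_0,\dots,v_q$ be orthonormal. Put $u_l=v_0+\varepsilon v_l$, $K_l=\frac n2u_lu_l^\top$, $\lambda=n/2$, $\sigma=1$ and $f=\sqrt n\,v_0$. Then $A=6\sqrt n$. Each $K_l$ has trace at most $n$ and is within $\varepsilon n$ of $\frac n2v_0v_0^\top$. We have
\[
2\lambda J(K(\beta))=\min_{c\in\R^q}\ \Big\|b-\sum_lc_lu_l\Big\|^2+\sum_l\frac{c_l^2}{\beta_l},
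\]
where $c_l=0$ is required when $\beta_l=0$. Minimizing over $\beta$ turns the penalty into $\|c\|_1^2$. The resulting problem is strictly convex in $c$, so it suffices to show that its minimizer has no zero entry.

Replace $\|c\|_1^2$ by the smaller quantity $(\sum_lc_l)^2$. Put $\zeta_l=v_l^\top\xi$, and let $\bar\zeta$ be the mean of $\zeta_1,\dots,\zeta_q$. The minimizer of the resulting quadratic is
\[
c_l=\frac Tq+\frac{\zeta_l-\bar\zeta}{\varepsilon},\qquad T=\frac{\sqrt n+\zeta_0+\varepsilon\bar\zeta}{2+\varepsilon^2/q}.
\]
With probability at least $1-1/n$, all $|\zeta_l|\le2\sqrt{\log n}$. Then $T\ge\sqrt n/4$ for large $n$, and $c_l\ge\sqrt n/(4q)-4\sqrt{\log n}/\varepsilon>0$. The two penalties agree at this point, so it also minimizes the original problem.
\end{proof}

\end{document}
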